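\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\s}{\mathbf{sim}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rad}{\hat{\mathfrak{R}}}

\title{Memory Classifiers: A Short Proof of Generalization by Swapping Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A memory classifier routes each input to a similar training point and then applies a local model attached to that point. Dutta, Yang, Bernardis, Dobriban and Lee derived a generalization bound for these classifiers from the theory of deep cascades. We give a short, self-contained proof of their bound. A single random exchange between the training sample and an independent copy accounts for the memories, the thresholds and the local models. The only tools are the inequalities of Jensen and Markov, and $\cosh u\le e^{u^2/2}$. The argument also gives a sharper bound: with $q$ memories and $n$ datapoints, the cost of routing is of order $\sqrt{q\log n/n}$ instead of $q^2\log n/\sqrt n$.
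\end{abstract}

\section{Introduction}

Routing inputs to local models is a natural way to combine prior knowledge with learned predictors. In the \emph{memory classifiers} of Dutta et al.~\cite{dutta}, the routing uses an expert's similarity score and a few prototypes taken from the training set. Their main theorem bounds the test error through the training error, the number of prototypes and the empirical Rademacher complexities of the local models. Its proof, the only one we know of, starts from a learning bound for deep cascades \cite{cascades}, which in turn rests on a margin bound for convex ensembles \cite{boosting}. It then removes the thresholds, counts the routing rules and applies Massart's lemma.

An example shows why a textbook Rademacher bound is not a shortcut. Draw inputs uniformly from $[0,1]$ and label them by fair coins. Let $F$ return the recorded label on each training input, and $+1$ elsewhere. The class $\{F\}$ has Rademacher complexity zero, yet $F$ has training error $0$ and test error $1/2$. Thus a class built from the sample need not generalize just because it is small. The routing rules of a memory classifier are built from the sample, which raises the following question:

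\medskip
\textit{Can one elementary argument control both the choice of the memories and the fitting of the local models?}
\medskip

It can. We pool the training set with an independent copy, and swap their points at random. The routing rules available on the pool are few, and the swaps do not change them. For each rule, the gap between the errors on the two halves, minus a Rademacher penalty, has nonpositive mean and barely moves under one swap. Summing over the rules completes the proof.

\textbf{Contributions:}
1. We prove the bound of \cite{dutta} from first principles, without cascades, margins, contraction or Massart's lemma.
2. The proof allows the memories, thresholds and local models to depend on the training data in any way.
3. It yields a sharper bound, in which each local class is charged only on its own cluster.

\section{Overview}

Fix a score $\s:\mathcal X\times\mathcal X\to[0,1]$. Given memories $m_1,\dots,m_q\in\mathcal X$ and thresholds $b_1,\dots,b_q\in[0,1]$, the classifier of \cite{dutta} treats an input $x$ as follows.

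\textbf{Step 1: Routing.} Find the index $k$ maximizing $\s(m_k,x)$. Ties are resolved by any fixed rule depending on $x$ and the memories. Send $x$ to cell $k$ if $\s(m_k,x)\ge b_k$, and to the out-of-boundary cell $q+1$ otherwise. The \emph{selector} $s(x,k)\in\{0,1\}$ indicates the chosen cell.

\textbf{Step 2: Prediction.} Apply the classifier $h_k\in H_k$ of that cell:
\begin{equation}\label{F}
F(x)=\sum_{k=1}^{q+1}s(x,k)h_k(x).
\end{equation}
The nonempty classes $H_1,\dots,H_q$ consist of binary classifiers $\mathcal X\to\{-1,1\}$. The nonempty class $H_{q+1}$ consists of constants, and the constant $0$ can represent the answer ``unknown''. The score and the classes are fixed before sampling.

\subsection{Generalization Bounds: Formal Statements}

Let $T=((x_i,y_i))_{i=1}^n$ be an iid sample from a distribution $D$ on $\mathcal X\times\{-1,1\}$. The loss of $F$ at $z=(x,y)$ is the indicator $\ell_F(z)=I(yF(x)\le0)$. Write $R(F)$ and $\hat R_T(F)$ for its means under $D$ and over $T$. With independent uniform signs $\ep_i$, set
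\[
\Rad_T(H)=\frac1n\,\E_\ep\sup_{h\in H}\sum_{i=1}^n\ep_ih(x_i).
\]
The bound of \cite{dutta} involves
\begin{equation}\label{C}
C(n,q,\delta)=\frac1\delta\sqrt{\frac{\log q}{n}}\left(2+\sqrt{\log\frac{\rho^2n}{\log q}}\right)+\sqrt{\frac{\log(4/\delta)}{n}}.
\end{equation}
This expression divides by $\log q$, so it presupposes $q\ge2$. The parameter $\rho$ is left unspecified in \cite{dutta}; we allow every value for which \eqref{C} is real.

\begin{theorem}[The bound of \cite{dutta}]\label{main}
Let $q\ge2$ and $0<\delta\le1/q$. With probability at least $1-\delta$, every memory classifier $F$ with memories in $\{x_1,\dots,x_n\}$ satisfies
\begin{equation}\label{bound}
R(F)\le\hat R_T(F)+4q\left[\frac{q(1+\log n)+\kappa}{n^{1/2}}+\max_{k\le q}\Rad_T(H_k)\right]+C(n,q,\delta),
\end{equation}
where one may take $\kappa=1$.
\end{theorem}

It is easiest to prove something stronger. For a finite list $U=(u_1,\dots,u_m)$ of labeled points and a class $G$, define the unnormalized complexity of the losses
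\[
r_U(G)=\E_\ep\sup_{F\in G}\sum_{i=1}^m\ep_i\ell_F(u_i),
\]
which is zero when $U$ is empty. Let $T_k$ be the list of training points that $F$ sends to cell $k$.

\begin{theorem}\label{sharp}
Let $q\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, every memory classifier $F$ with memories in $\{x_1,\dots,x_n\}$ satisfies
\begin{equation}\label{sharpbound}
R(F)\le\hat R_T(F)+\frac2n\sum_{k=1}^{q+1}r_{T_k}(H_k)+3\sqrt{\frac{2q\log(2n+1)+\log(1/\delta)}{2n}}.
\end{equation}
\end{theorem}

Appendix~\ref{proof} proves Theorem~\ref{sharp}, and Appendix~\ref{deduce} reads off Theorem~\ref{main}.

To compare the two, suppose that $r_U(H_k)\le\sqrt{d|U|}$ for all $U$ and $k$. By Cauchy--Schwarz, the middle term of \eqref{sharpbound} is at most $2\sqrt{(q+1)d/n}$. For fixed $\delta$, the gap in \eqref{sharpbound} therefore vanishes when $q(d+\log n)=o(n)$. The gap in \eqref{bound} vanishes only if $q^2\log n=o(\sqrt n)$.

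\section{Related Work}

The model and Theorem~\ref{main} are due to Dutta et al.~\cite{dutta}, as is the idea of counting selectors by their memories. Two steps of their proof need further justification. First, the cascade bound concerns classes fixed in advance, but is applied to selectors formed from $T$. Second, thresholds are removed through an inclusion of classes that fails in general, since a thresholded cell need not be an unthresholded cell, empty, or the whole space. Our proof uses neither step.

The ingredients of our argument are classical. The double sample goes back to Vapnik and Chervonenkis \cite{vc}. The closest precedents are Gat \cite{gat} and Cannon et al.~\cite{cannon}, who count the classifiers that a data-dependent construction can produce on an enlarged sample. We count only selectors, and leave the local models to a Rademacher penalty. Such penalties, and their analysis by symmetrization and bounded differences, come from \cite{kolt,bbl,bm}. Lemma~\ref{cube} is the special case of McDiarmid's inequality \cite{mcd} for random signs, in exponential-moment form. Splitting a Rademacher complexity over the cells of a fixed partition appears in \cite{li,expertnet}. Foster et al.~\cite{foster} treat general data-dependent classes, through either stability or a transductive complexity maximized over all supersamples. Here the penalty stays inside the function being swapped, so the final bound involves only the observed sample.

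\section{Discussion}

The proof of Theorem~\ref{sharp} uses only that the loss lies in $[0,1]$ and is determined by $F(x)$ and $y$. It therefore applies unchanged to multiclass problems. If the number of memories is also learned, applying it with $2^{-q}\delta$ in place of $\delta$ covers all $q$ at once. Like the original result, it concerns a fixed similarity score and test data drawn from $D$. It does not address scores fitted to $T$, or distribution shift.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{sharp}}\label{proof}

\textbf{Notation and two basic facts.}
As usual, suprema are assumed measurable. Write $L_U(F)=\sum_i\ell_F(u_i)$ for the number of errors on a list $U$. Let $\cF_s$ be the class of all classifiers \eqref{F} with selector $s$. Since the $h_k$ vary independently, $r_T(\cF_s)=\sum_{k=1}^{q+1}r_{T_k}(H_k)$.

Appending a point $u$ to $U$ raises $r_U(G)$ by an amount in $[0,1/2]$. For the lower bound, move the average over the new sign $\ep$ inside the supremum. For the upper bound, use $\ep\,\ell_F(u)\le\max(\ep,0)$. In particular, replacing one point changes $r_U(G)$ by at most $1/2$.

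\begin{lemma}\label{cube}
Suppose $f:\{-1,1\}^n\to\mathbb R$ changes by at most $c$ when one sign is flipped. For uniform $\sigma$ and $\lambda>0$, we have $\E e^{\lambda f(\sigma)}\le\exp(\lambda\E f+n\lambda^2c^2/8)$.
\end{lemma}
\begin{proof}
We have $\frac12(e^a+e^b)=e^{(a+b)/2}\cosh\frac{a-b}2\le e^{(a+b)/2+(a-b)^2/8}$. So the average over one sign can be moved into the exponent at the cost of a factor $e^{\lambda^2c^2/8}$. The averaged function still satisfies the hypothesis, and we repeat this $n$ times.
\end{proof}

\textbf{Step 1: One selector.}
Let $T'$ be an independent copy of $T$, and let $z_i^{1},z_i^{-1}$ be the $i$-th points of $T,T'$. For $\sigma\in\{-1,1\}^n$, put $T^\sigma=(z_i^{\sigma_i})_{i=1}^n$. In Steps 1 and 2 we hold $T,T'$ fixed and take $\sigma$ uniform. For a selector $s$, define
\[
f_s(\sigma)=\sup_{F\in\cF_s}\bigl[L_{T^{-\sigma}}(F)-L_{T^\sigma}(F)\bigr]-2r_{T^\sigma}(\cF_s).
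\]
Flipping one sign changes the supremum by at most $2$, and the penalty by at most $1$.

Moreover, $\E_\sigma f_s\le0$. Indeed, for any fixed $\tau\in\{-1,1\}^n$, the signs $\ep_i=\sigma_i\tau_i$ are independent and uniform, and
\[
L_{T^{-\sigma}}(F)-L_{T^\sigma}(F)=\sum_i\ep_i\ell_F(z_i^{-\tau_i})+\sum_i(-\ep_i)\ell_F(z_i^{\tau_i}).
\]
Hence the supremum in $f_s$ has mean at most $r_{T^{-\tau}}(\cF_s)+r_{T^\tau}(\cF_s)$. Averaged over $\tau$, this equals the mean of the penalty. Lemma~\ref{cube} now gives
\begin{equation}\label{one}
\E_\sigma e^{\lambda f_s(\sigma)}\le e^{9n\lambda^2/8}.
\end{equation}

\textbf{Step 2: All selectors on the pool.}
Let $\cS$ be the set of selectors with arbitrary thresholds and with memories among the $2n$ inputs of $T$ and $T'$. The function $f_s$ depends only on how $s$ routes these inputs. There are at most $(2n)^q$ ordered lists of memories. Given the list, $b_k$ matters only through the set of pooled inputs $x$ with $\s(m_k,x)\ge b_k$. These sets are nested as $b_k$ varies, so there are at most $2n+1$ of them. Thus $\cS$ produces at most $N=(2n+1)^{2q}$ distinct functions $f_s$. Bounding their maximum by a sum, \eqref{one} gives
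\begin{equation}\label{all}
\E_\sigma\max_{s\in\cS}e^{\lambda f_s(\sigma)}\le Ne^{9n\lambda^2/8}.
\end{equation}

\textbf{Step 3: Back to the training set.}
Let
\[
Z(T)=\sup_{s}\ \sup_{F\in\cF_s}\bigl[nR(F)-L_T(F)-2r_T(\cF_s)\bigr],
\]
where $s$ ranges over selectors with memories in $\{x_1,\dots,x_n\}$. Each such $s$ lies in $\cS$, whatever $T'$ is, and $nR(F)=\E_{T'}L_{T'}(F)$. Therefore $Z(T)\le\E_{T'}\max_{s\in\cS}f_s(\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. For every $\sigma$, the pair $(T^\sigma,T^{-\sigma})$ has the same law as $(T,T')$ and defines the same set $\cS$. By Jensen's inequality and \eqref{all},
\[
\E_T e^{\lambda Z}\le\E_{T,T'}\max_{s\in\cS}e^{\lambda f_s(\mathbf 1)}
=\E_{T,T'}\E_\sigma\max_{s\in\cS}e^{\lambda f_s(\sigma)}\le Ne^{9n\lambda^2/8}.
\]
Put $v=\log(N/\delta)$ and $\lambda=\sqrt{8v/(9n)}$. By Markov's inequality, with probability at least $1-\delta$,
\[
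Z\le v/\lambda+9n\lambda/8=3\sqrt{nv/2}.
\]
Dividing by $n$ gives \eqref{sharpbound}. \qed

\subsection{Proof of Theorem~\ref{main}}\label{deduce}

Appending points gives $r_{T_k}(H_k)\le r_T(H_k)$. For $k\le q$ and $h\in H_k$ we have $\ell_h(x,y)=(1-yh(x))/2$. The signs $-\ep_iy_i$ are independent and uniform, so $2r_T(H_k)=n\Rad_T(H_k)$, which is nonnegative.

For $H_{q+1}$, let $A$ and $B$ be the sums of the $\ep_i$ over the positive and the negative examples. A constant $h$ has $\sum_i\ep_i\ell_h(x_i,y_i)\in\{A,B,A+B\}$, which is at most $\max(A,0)+\max(B,0)$. Since $A$ and $B$ are centered and $\E A^2+\E B^2=n$, we get $2r_T(H_{q+1})\le\E|A|+\E|B|\le\sqrt{2n}$.

Now insert these estimates in \eqref{sharpbound}, together with $3\sqrt{v/2}\le v+9/8$, $\log(2n+1)\le2(1+\log n)$ and $\sqrt2+9/8<3$. We obtain
\begin{equation}\label{last}
R(F)\le\hat R_T(F)+q\max_{k\le q}\Rad_T(H_k)+\frac{4q(1+\log n)+3}{\sqrt n}+\frac{\log(1/\delta)}{\sqrt n}.
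\end{equation}
For $q\ge2$, formula \eqref{C} gives $\sqrt n\,C(n,q,\delta)\ge2\sqrt{\log2}/\delta\ge\log(1/\delta)$. So \eqref{last} implies \eqref{bound} term by term, with $\kappa=1$. \qed

\medskip
For $q=1$, where \eqref{C} is undefined, \eqref{last} still holds. It gives \eqref{bound} with the remainder $C(n,q+1,\delta)$, which is the remainder that the proof in \cite{dutta} starts from.

\end{document}
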